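# The Iterative Teaching Dimension of a Fixed Pool

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies iterative machine teaching when the teacher can only choose a sequence from $n$ fixed examples. Liu et al. (2017) showed that $O(\log\frac1\epsilon)$ examples teach a gradient student to accuracy $\epsilon$, provided that the teacher may synthesize or rescale them. We remove this capability and determine the constant in front of the logarithm. For almost every large, well-spread pool in $\mathbb R^d$, the constant is $(1+o(1))\,d/\log n$. Its leading term is independent of the learning rate and of the conditioning of the problem. The upper bound holds simultaneously for all initializations and all targets that the pool surrounds, and it covers the logistic and square losses. A counting argument gives the matching lower bound for every teacher.

## 1 Introduction

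In iterative machine teaching, a teacher who knows a target model $w^*$ hands examples, one at a time, to a student running stochastic gradient descent (SGD). The least number of examples that brings the student within $\epsilon$ of $w^*$ is the *iterative teaching dimension*. Liu et al. (2017) introduced this quantity and bounded it by $O(C\log\frac1\epsilon)$ for three kinds of teachers: those who synthesize examples, those who combine them linearly, and those who rescale examples from a pool. For the logistic loss and a small learning rate $\eta$, their constant $C$ for synthesis is of order $1/\eta$.

All three proofs shrink the update as the student approaches the target. A teacher restricted to an ordinary dataset cannot do so. Unless the target fits the examples exactly, each of them moves the student by a distance of order $\eta$, however small the error already is. This is the teacher used in most experiments of Liu et al., and their exponential bounds do not cover it. We ask: *how many examples are needed when neither inputs nor labels may be changed?*

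In $T$ steps the student can reach at most $n^T$ models, so for a typical target no teacher can beat an error of about $n^{-T/d}$. We show that this is asymptotically the only obstruction. Suppose that at least $D$ examples push the student in each direction at the target. Then, for almost every pool,

$$
\frac{d}{\log(\eta^3D/\log D)}\,\log\frac1\epsilon+O(1)
$$

examples suffice whenever the denominator is positive (Theorem 3). When $D$ is proportional to $n$, the coefficient is $(1+o(1))\,d/\log n$, which is optimal. For the logistic and square losses, a fixed random sample from the synthesis domain of Liu et al. attains this coefficient at every learning rate (Corollary 4).

The student's own contraction cannot produce this rate. A sequence that works for a whole ball of initializations needs about $\frac d\eta\log\frac1\epsilon$ examples (Proposition 1). Our proof instead shows that the models reachable from one initialization leave no large gaps.

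## 2 Related Work

**Iterative machine teaching.** The exponential bounds of Liu et al. (2017) have been extended to black-box students (Liu et al., 2018), to classrooms (Yeo et al., 2019) and to teachers who synthesize labels (Liu et al., 2021). Lessard et al. (2019) use optimal control to find shortest sequences that hit the target exactly. These guarantees draw on a continuum of examples. With a finite pool, only countably many targets can be hit exactly.

**Ordering examples for SGD.** The closest result for fixed examples is due to Rajput et al. (2022). In one dimension, they find permutations under which SGD converges exponentially. They construct a trajectory that ends at the minimizer and show that other trajectories contract towards it. We borrow this idea for one step (Lemma 7(iii)). Their sequences do not depend on the initialization, so their rate is limited by the learning rate. Our sequences depend on the initialization and need not consist of permutations.

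**Iterated function systems.** The updates of a pool form an iterated function system with overlaps. For several affine families, Baker (2019) shows that, for almost every parameter, almost every point of the attractor is approximated at a scale near $n^{-T/d}$ for infinitely many $T$. We need every target, all large $T$, and nonlinear maps close to the identity. We use the transversality method (Falconer, 1988; Solomyak, 1995) in its Sobolev form (Peres & Schlag, 2000). The separation of diagonal and transversal terms in Lemma 9 follows Tsujii (2001) and Avila et al. (2006).

## 3 Teaching from a Fixed Pool

**Model.** The student is linear, with parameter $w\in\mathbb R^d$. The pool consists of $n\ge2$ examples $(x_i,y_i)$.

**Loss function.** The loss $\ell(t,y)$ is infinitely differentiable in the prediction $t$, and primes denote derivatives in $t$. Unless stated otherwise, we normalize so that

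$$
\|x_i\|<1,\qquad 0\le\ell''\le1 .
$$

The square loss $\frac12(t-y)^2$ and the logistic loss $\log(1+e^{-yt})$ with $y=\pm1$ both qualify.

**Algorithm.** The learning rate $\eta>0$ is constant. On example $i$, the student applies

$$
F_i(w)=w-\eta\,\ell'(\langle w,x_i\rangle,y_i)\,x_i .
$$

For a word $u=(u_1,\dots,u_T)$ of indices, write $F_u=F_{u_T}\circ\dots\circ F_{u_1}$ and $|u|=T$.

**Teaching protocol.** The teacher is omniscient: it knows the initialization $w^0$, the target $w^*$ and the maps $F_i$. It may repeat examples, and it decides when to stop. The iterative teaching dimension is

$$
\mathrm{TD}(\epsilon)=\min\{|u| : \|F_u(w^0)-w^*\|\le\epsilon\},
$$

with $\min\emptyset=\infty$. Logarithms are natural, and "almost every" refers to Lebesgue measure.

## 4 Teaching by a Fixed-Pool Teacher

### 4.1 Intuition and teaching algorithm

The teacher first moves the student greedily into a small ball around the target. It then searches the words of a prescribed length for one that ends within $\epsilon$ of $w^*$. Three observations explain why such a word exists.

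**Different words end at different models.** The teacher splits the pool into groups and uses them in rotation. By the time an example can return, the student has nearly forgotten it. If two words differ near their ends, perturbing a single input therefore moves one endpoint relative to the other, in any direction we like. For typical inputs, the law of the endpoint of a random word, blurred at scale $\epsilon$, is then a smooth density plus a very small error.

**Few targets are missed.** By running the student backwards, we bound from below the probability of ending near any given point. A smooth function with such lower bounds cannot be close to zero on much of any small cube. The missed targets thus have exponentially small volume.

**No target is missed.** The teacher makes this construction in several disjoint sub-pools, which fail independently. A union bound then covers all initializations and targets. The splitting is cheap because the pool size enters the rate only through its logarithm.

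### 4.2 Counting and the limit of speedup

We begin with what no teacher can do. All proofs are in Appendix A.

**Proposition 1 (Limits of Fixed-Pool Teaching).** *The following hold for every pool.*

*(a) For every $w^0$ and almost every $w^*$,*
$$
\liminf_{\epsilon\to0}\frac{\mathrm{TD}(\epsilon)}{\log(1/\epsilon)}\ge\frac d{\log n}.
$$
*This needs no assumption on the loss, the inputs or the learning rate.*

*(b) If $\eta<1$, then for every $w^*$ and almost every $w^0$ the same lower limit is at least $d/\log\frac n{1-\eta}$.*

*(c) If $\eta<1$, a single word that brings every point of a fixed ball within $\epsilon$ of $w^*$ has length at least $\big(d\log\frac1\epsilon-O(1)\big)/\log\frac1{1-\eta}$.*

*(d) For the hinge loss, with subgradient $0$ or $-yx$ at the kink, for every $w^0$ and almost every $w^*$ we have $\mathrm{TD}(\epsilon)\ge\epsilon^{-d/(n+2)}$ for all small $\epsilon$.*

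Part (c) shows that a rate free of $1/\eta$ must use the initialization. Part (d) shows that some curvature is needed, although the hinge loss is exponentially teachable by synthesis.

### 4.3 Pool depth and optimal speedup

The pool volume of Liu et al. (2017) measures the quality of the best example in each direction. We need to count the useful examples in each direction, as in the half-space depth of Tukey (1975). Let $g_i=\ell'(\langle w^*,x_i\rangle,y_i)\,x_i$ be the gradient of example $i$ at the target.

**Definition 2 (Pool Depth).** *Let $0<\gamma\le\frac12$. An example $(x,y)$ is $\gamma$-regular at $w^*$ if, whenever $|t-\langle w^*,x\rangle|\le\gamma$,*
$$
\gamma\le|\ell'(t,y)|\le\frac1\gamma,\qquad \ell''(t,y)\ge\gamma,\qquad |\ell'(t,y)+t\,\ell''(t,y)|\ge\gamma .
$$
*The depth of the pool at $w^*$ is*
$$
D_\gamma(w^*)=\min_{\|v\|=1}\#\{i:\ (x_i,y_i)\text{ is $\gamma$-regular at }w^*,\ \langle g_i,v\rangle\ge2\gamma\}.
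$$

The first and third conditions ensure that the update responds to every perturbation of the input. The pool may also contain irregular examples, which the teacher ignores.

For instance, take the logistic loss with $\|w^*\|\le1$, as in Liu et al. (2017), and $\gamma\le\frac1{30}$. Then every example is regular and $|\ell'|\ge\frac14$. The depth is at least the smallest number of points $y_ix_i$ in a half-space $\{z:\langle z,v\rangle\ge8\gamma\}$ with $\|v\|=1$.

**Theorem 3 (Optimal Fixed-Pool Teaching).** *There is an absolute constant $c_0$ with the following property. Fix the loss, the labels $y_1,\dots,y_n$, a number $0<\gamma\le\frac12$ and a learning rate $0<\eta\le(\gamma/d)^{c_0}$. Let $D\ge2$ be an integer such that*
$$
\kappa:=\frac{\eta^3D}{\log D}>1 .
$$
*Then for almost every $(x_1,\dots,x_n)$, for every target with $\|w^*\|\le1/\gamma$ and $D_\gamma(w^*)\ge D$, and for every $w^0\in\mathbb R^d$,*
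$$
\mathrm{TD}(\epsilon)\le\frac d{\log\kappa}\,\log\frac1\epsilon+C\qquad\text{for all }0<\epsilon<1,
$$
*where $C<\infty$ does not depend on $\epsilon$.*

The exceptional set of pools does not depend on the target. The target may therefore be computed from the pool, as the empirical risk minimizer is. If $D\ge cn$ for a fixed $c>0$, then as $n\to\infty$ the coefficient exceeds the lower bounds of Proposition 1(a,b) by a factor of only
$$
1+O\!\left(\frac{\log(1/\eta)+\log\log n}{\log n}\right).
$$

If the pool contains short inputs, the restrictions on $\eta$ and $\|w^*\|$ can be dropped. This gives a direct comparison with synthesis-based teaching, where the teacher may use all of $\{\|x\|\le R\}\times\mathcal Y$.

**Corollary 4 (Teaching from a Random Sample).** *Consider the logistic loss with $\mathcal Y=\{-1,1\}$ or the square loss with $\mathcal Y=\mathbb R$. Let $\eta,R>0$ be arbitrary and let $\mathcal W\subset\mathbb R^d$ be bounded. Let the pool be the first $n$ terms of an i.i.d. sequence whose law has a positive density on $\{\|x\|\le R\}\times\mathcal Y$. There is a constant $C_0$ such that, almost surely, for all large $n$, all $w^*\in\mathcal W$ and all $w^0$,*
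$$
\limsup_{\epsilon\to0}\frac{\mathrm{TD}(\epsilon)}{\log(1/\epsilon)}\le\frac d{\log n-\log\log n-C_0}.
$$

By Proposition 1(a), no pool of $n$ examples has a better leading term on a set of targets of positive volume.

## 5 Discussion

**Optimality of the teacher.** Our bounds agree to first order in $\log n$. We do not know whether the coefficient is exactly $d/\log n$ for a fixed generic pool. The words "almost every" cannot be removed from Theorem 3, since duplicating examples raises the depth without changing the teaching dimension.

**Theoretical aspects.** Theorem 3 needs $D/\log D>\eta^{-3}$, mainly because examples must rest for about $1/\eta$ steps between uses and because we use many sub-pools. We have optimized neither this exponent nor $c_0$. The case of a fixed pool size with $\eta\to0$ is not settled here.

**Practical aspects.** The result concerns the number of examples. The teacher finds its word by exhaustive search, and we give no efficient algorithm. The additive constant $C$ depends on the instance, including $\eta$, and the proof does not bound it explicitly.

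## 6 Concluding Remarks

For large generic pools, the iterative teaching dimension is $(1+o(1))\frac d{\log n}\log\frac1\epsilon$, where first $\epsilon\to0$ and then $n\to\infty$. Choosing one of $n$ examples conveys at most $\log_2n$ bits. An omniscient teacher can turn almost all of these bits into accuracy of an unmodified SGD student.

# Appendix

## A Details of the Proofs

We write $|A|$ for the volume of a set $A\subset\mathbb R^d$. For $\eta<1$, the Jacobian $\nabla F_i=I-\eta\ell''x_ix_i^\top$ is symmetric, and its eigenvalues and determinant lie in $[1-\eta,1]$. Thus $F_i$ is the gradient of a smooth strongly convex function. It is a $1$-Lipschitz diffeomorphism of $\mathbb R^d$, and its inverse is $(1-\eta)^{-1}$-Lipschitz.

Apart from textbook facts, we use one published result.

**Remez inequality (Brudnyi & Ganzburg, 1973).** *If $Q\subset\mathbb R^d$ is a convex body, $E\subset Q$ is measurable with $|E|>0$, and $\Pi$ is a real polynomial of degree at most $k$, then*
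$$
\sup_Q|\Pi|\le\left(\frac{4d\,|Q|}{|E|}\right)^k\sup_E|\Pi| .
$$

### Proof of Proposition 1

Put $A=n$ in (a) and $A=n/(1-\eta)$ in (b). There are at most $2n^T$ words of length at most $T$. In (b), the inverse of each expands volume by at most $(1-\eta)^{-T}$. So the set of targets in (a), or of initializations in (b), with $\mathrm{TD}(\epsilon)\le T$ has volume $O(A^T\epsilon^d)$.

Take $\epsilon=e^{-j}$ and $T=aj$ with $0<a<d/\log A$. These volumes are summable in $j$. By the Borel–Cantelli lemma, almost everywhere $\mathrm{TD}(e^{-j})>aj$ for all large $j$. Since $\mathrm{TD}$ is monotone, (a) and (b) follow.

For (c), comparing the volumes of the ball $B_0$ and its image gives $(1-\eta)^{|u|}|B_0|=O(\epsilon^d)$.

For (d), every state reached within $T$ steps has the form $w^0+\eta\sum_ik_iy_ix_i$ with integers $0\le k_i\le T$. The targets within $T^{-(n+2)/d}$ of these states have volume $O(T^{-2})$. Apply Borel–Cantelli and take $T=\lfloor\epsilon^{-d/(n+2)}\rfloor$. ∎

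### Proof of Theorem 3

**Reduction to a neighborhood.** Write $\theta=(x_1,\dots,x_n)$. Call $(\bar\theta,\bar w)$ *admissible* if $\|\bar w\|\le1/\gamma$ and the pool $\bar\theta$ has depth at least $D$ at $\bar w$. For each admissible pair, we find open sets $\Theta\ni\bar\theta$ and $V\ni\bar w$ such that, for almost every $\theta\in\Theta$, the bound holds for all $w^*\in V$ and all $w^0$. Countably many sets $\Theta\times V$ cover all admissible pairs, so this proves the theorem.

Fix an admissible pair and call $\bar\theta$ the *reference pool*. From now on, regularity and the gradients $g_i$ refer to $(\bar\theta,\bar w)$, and $B(\rho)$ is the closed ball of radius $\rho$ about $\bar w$.

**Constants.** Set
$$
K_0=\lceil100\gamma^{-4}\rceil,\qquad b=d\lceil9\gamma^{-8}\rceil,\qquad M=\lceil2000\,d\gamma^{-7}\rceil,\qquad K=K_0+Mb+\lceil4Mb\gamma^{-2}\rceil .
$$
Since $d/\gamma\ge2$, the number $K$ is at most an absolute power of $d/\gamma$. Choose $c_0$ so that the hypothesis on $\eta$ gives $\eta\le K^{-8}$. Set also
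$$
\rho=5\eta\gamma^{-3},\qquad \lambda=1-\frac{M\eta\gamma}4,\qquad s=\lfloor1/\eta\rfloor,\qquad k=s-d,
$$
and let $B=B(\gamma/4)$ and $B'=B(2\rho)$. We will use the following consequences of $\eta\le K^{-8}$ without comment:
$$
\frac{K\eta}\gamma<\frac\gamma8,\qquad (1-\eta)^K\ge\frac12,\qquad \eta b^2\le\frac\gamma2,\qquad 8\rho\le\frac\gamma8,\qquad k\ge\frac1{2\eta}.
$$
The choice of $M$ gives
$$
\log(1/\lambda)\ge500\,d\,\eta\,\gamma^{-6}. \tag{1}
$$

**Steering.** A regular example has $\|g_i\|\le1/\gamma$. Hence, in the reference pool,
$$
\|F_i(w)-\bar w\|\le\|w-\bar w\|+\eta/\gamma\qquad\text{for all }w. \tag{2}
$$
Say that example $i$ *points along* a vector $e$ if $\|g_i\|\le1/\gamma$ and $\langle g_i,e\rangle\ge\gamma\|e\|$. The next lemma is a greedy estimate of the kind used by Liu et al. (2017) and in herding (Welling, 2009).

**Lemma 5.** *In the reference pool:*

*(a) If $i$ points along $w-\bar w$, then $\|F_i(w)-\bar w\|\le\max\{\rho,\ \|w-\bar w\|-\eta\gamma/4\}$.*

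*(b) If $z\in B(\gamma/8)$ and $i$ points along $\bar w-z$, then $\|F_i^{-1}(z)-\bar w\|\le\max\{\rho,\ \|z-\bar w\|-\eta\gamma/4\}$.*

*Proof.* Let $a$ and $a'$ be the old and new distances to $\bar w$. We first show that
$$
a'^2\le h(a):=a^2-\eta\gamma a+\tfrac94\eta^2\gamma^{-2}.
$$
In (a), put $e=w-\bar w$. The gradient of the example at $w$ is $g_i+Ae$ with $0\preceq A\preceq I$. Since $\|Ae\|^2\le\langle e,Ae\rangle$ and $\eta\le1$,
$$
a'^2\le a^2-2\eta\langle e,g_i\rangle-2\eta\langle e,Ae\rangle+2\eta^2\|g_i\|^2+2\eta^2\|Ae\|^2\le h(a).
$$
In (b), put $w=F_i^{-1}(z)$. Then $a'\le2\|z-F_i(\bar w)\|\le2(a+\eta/\gamma)\le\gamma/2$. So the gradient $g$ at $w$ satisfies $\|g-g_i\|\le\gamma/2$. This gives $\langle g,z-\bar w\rangle\le-\gamma a/2$ and $\|g\|\le3/(2\gamma)$. Expanding the square of $w-\bar w=z-\bar w+\eta g$ yields $a'^2\le h(a)$.

If $a\ge\rho$, then $h(a)\le a^2-\eta\gamma a/2\le(a-\eta\gamma/4)^2$. If $a\le\rho$, convexity gives $h(a)\le\max\{h(0),h(\rho)\}\le\rho^2$. ∎

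**Splitting the pool.** Let $\mathcal U$ be a $\gamma^2$-net of the unit sphere with $\#\mathcal U\le(3/\gamma^2)^d$. Then $\log\#\mathcal U\le2d/\gamma$. Put
$$
m=\lceil512\kappa\rceil,\qquad J=\lceil1/\eta\rceil,\qquad q=\lceil K\eta^{-1}\log D\rceil .
$$
A *group* is a family $(G_v)_{v\in\mathcal U}$, where each $G_v$ is a set of exactly $m$ regular examples with $\langle g_i,v\rangle\ge2\gamma$. Two groups are *disjoint* if they share no example.

For $e\ne0$, let $v(e)$ be a point of $\mathcal U$ nearest to $e/\|e\|$, and choose $v(0)$ arbitrarily. Every member of $G_{v(e)}$ points along $e$.

**Lemma 6.** *The reference pool contains $P=q(JK+1)$ pairwise disjoint groups.*

*Proof.* We have $P\le4K^2\eta^{-2}\log D$, so
$$
\frac D{8P}\ge\frac\kappa{32K^2\eta}\ge\kappa\eta^{-1/2}.
$$
In particular $P\le D$ and $D/(2P)\ge m$.

Assign the examples independently and uniformly to $P$ classes. For each $v\in\mathcal U$, at least $D$ examples are eligible for $G_v$. By the Chernoff bound, a given class receives fewer than $D/(2P)$ of them with probability at most $\exp(-\kappa\eta^{-1/2})$. Since $\sqrt D\le D/\log D=\kappa\eta^{-3}$,
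$$
\log(P\cdot\#\mathcal U)\le2\log\kappa+6\log(1/\eta)+K<\kappa\eta^{-1/2}.
$$
A union bound gives an assignment in which every class contains a group. ∎

**Blocks.** We next build random words that have many possible values and keep the student near $\bar w$.

**Lemma 7.** *Given $K$ disjoint groups, there is a probability law $\pi$ on words of length $K$ whose $t$-th letter belongs to the $t$-th group. The law does not depend on $\theta$, and the following hold for all $\theta$ in a neighborhood of $\bar\theta$. Words in the support of $\pi$ are called blocks.*

*(i) $\pi(u)\le m^{-K}$ for every $u$.*

*(ii) Every block satisfies $F_u(B)\subset B$ and $\|\nabla F_u\|\le\lambda$ on $B$. Starting from $B$, all intermediate states lie in $B(\gamma/2)$.*

*(iii) For every $z\in B'$, we have $\pi\{u:F_u^{-1}(z)\in B'\}\ge\lambda^{k/2}$.*

*Proof.* We define $\pi$ using the reference pool. Each letter is drawn by selecting some $v\in\mathcal U$ and then drawing uniformly from the set $G_v$ of the current group. This gives (i). The word has three parts, which select $v$ differently.

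- The *head* has $K_0$ letters. Their directions $v$ are independent and uniform on $\mathcal U$.
- The *middle* has $M$ runs of $b$ letters. Let $S$ be the sum of $x_ix_i^\top$ over the letters already drawn in the current run. Select $v(e)$, where $e$ is a unit eigenvector for the least eigenvalue of $S$.
- The *tail* has $\lceil4Mb\gamma^{-2}\rceil$ letters. Select $v(w-\bar w)$, where $w$ is the image of $\bar w$ under the middle and tail letters already drawn.

Write $u'$ for the head and $u''$ for the rest. They are independent. We first prove (ii) and (iii), with room to spare, for the reference pool.

*Contraction.* Every run ends with $S\succeq I$. We use the determinant argument familiar from linear bandits (Abbasi-Yadkori et al., 2011). A letter pointing along the unit vector $e$ has $|\langle x_i,e\rangle|\ge\gamma^2$. If the least eigenvalue of $S$ stayed below $1$, each letter would multiply $\det(I+S)$ by
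$$
1+x_i^\top(I+S)^{-1}x_i\ge1+\gamma^4/2 .
$$
Put $b_0=b/d$. The bound $\operatorname{tr}S\le b$ gives $\det(I+S)\le(1+b_0)^d$, so we would have $(1+\gamma^4/2)^{b_0}\le1+b_0$. This is false, because $\binom{b_0}2\gamma^8/4\ge b_0$.

By (2), a block started in $B$ stays in the interior of $B(\gamma/2)$, where $\ell''\ge\gamma$ for every regular example. The Jacobian of a run is therefore a product of $b$ matrices $I-\eta A_t$ with $0\preceq A_t\preceq I$ and $\sum_tA_t\succeq\gamma I$. Expanding the product bounds its norm by $1-\eta\gamma+(\eta b)^2\le1-\eta\gamma/2$. Hence, on $B$,
$$
\|\nabla F_u\|\le(1-\eta\gamma/2)^M\le1-M\eta\gamma/3<\lambda .
$$

*Invariance.* The middle moves $\bar w$ by at most $Mb\eta/\gamma$. Applying Lemma 5(a) along the tail gives $F_{u''}(\bar w)\in B(\rho)$. Since $F_{u''}$ is $1$-Lipschitz,
$$
\|F_u(\bar w)-\bar w\|\le K_0\eta/\gamma+\rho\le103\,\eta\gamma^{-5}<(1-\lambda)\gamma/4 .
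$$
So $F_u$ maps $B$ into its interior.

*Covering.* Fix $z\in B'$ and condition on $u''$. Then
$$
\|F_{u''}^{-1}(z)-\bar w\|\le2\|z-F_{u''}(\bar w)\|\le6\rho .
$$
Undo the head letters from last to first. At a current point $z'$, the next letter to be undone points along $\bar w-z'$ with conditional probability at least $1/\#\mathcal U$. If this happens all $K_0$ times, then Lemma 5(b) and $K_0\eta\gamma/4\ge5\rho$ give $F_u^{-1}(z)\in B(\rho)$. This event has probability at least $\lambda^{k/2}$, because (1) gives
$$
K_0\log\#\mathcal U\le202\,d\gamma^{-5}\le125\,d\gamma^{-6}\le\tfrac k2\log(1/\lambda).
$$

Finally, keep $\pi$ fixed and perturb $\theta$. There are finitely many blocks. Their maps, inverses, Jacobians and intermediate states vary continuously with $\theta$, uniformly on compact sets. So (ii) and (iii) hold near $\bar\theta$. ∎

**Sub-pools and random inputs.** Divide the groups of Lemma 6 into $q$ *sub-pools* of $JK+1$ groups each. In each sub-pool, apply Lemma 7 to $J$ disjoint collections of $K$ groups. This gives laws $\pi_1,\dots,\pi_J$, which we extend periodically by $\pi_{j+J}=\pi_j$. Choose one *closing example* $c$ from the remaining group.

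Let $\Theta$ be a product of open balls about the reference inputs, and let $V$ be an open ball about $\bar w$. We take them so small that Lemma 7 and the following three properties hold on their closures.

**(P1)** *For regular $i$ and $w\in B(\gamma/2)$, the singular values of $\partial_{x_i}F_i(w)$ lie between $\eta\gamma^3/2$ and $3\eta/\gamma$.*

Indeed, $\partial_{x_i}F_i(w)=-\eta(\ell'I+\ell''x_iw^\top)$. With $t=\langle w,x_i\rangle$,
$$
(\ell'I+\ell''x_iw^\top)^{-1}=\frac1{\ell'}\left(I-\frac{\ell''x_iw^\top}{\ell'+t\ell''}\right).
$$
Regularity and $\|w\|\le9/(8\gamma)$ give both bounds strictly at $\bar\theta$, so they persist nearby.

**(P2)** *For each closing example $c$ and each $z\in V$, the map $x_c\mapsto F_c^{-1}(z)$ is injective and takes values in $B'$. Its Jacobian determinant is bounded away from zero, uniformly in $z$.*

At the reference pair, $F_c^{-1}(\bar w)\in B(2\eta/\gamma)$, which lies in the interior of $B'$. The derivative in $x_c$ is $-(\nabla F_c)^{-1}\partial_{x_c}F_c$, which is invertible by (P1). Now apply the inverse function theorem to $(x_c,z)\mapsto(F_c^{-1}(z),z)$.

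**(P3)** *Every $w^0$ can be brought into $B(\gamma/8)$ by a finite word.*

For $\theta$ near $\bar\theta$ and every unit vector $e$, some example has a gradient $g$ at $\bar w$ with $\|g\|\le2/\gamma$ and $\langle g,e\rangle\ge\gamma/2$. The proof of Lemma 5(a) applies to the pool $\theta$ with $\gamma/2$ in place of $\gamma$. It reaches $B(8\rho)\subset B(\gamma/8)$ within $\lceil8\|w^0-\bar w\|/(\eta\gamma)\rceil$ steps.

Now make the inputs independent and random. Each $x_i$ has a $C^\infty$ density on $\mathbb R^d$ that is positive on its ball and zero elsewhere. The symbol $\mathbb E$ refers to this random $\theta$. An almost sure statement then holds for Lebesgue almost every $\theta\in\Theta$. Constants $C$ may depend on everything fixed so far. They do not depend on $\theta$, on the number or choice of blocks, or on the start and end points.

Lemmas 8–10 concern a single sub-pool.

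**Lemma 8 (Transversality).** *Let $z_0,\tilde z_0\in B$. For $1\le l\le j$, let $u^l$ and $\tilde u^l$ be blocks of $\pi_l$, and suppose that $u^j\ne\tilde u^j$. Put*
$$
\Delta(\theta)=F_{u^j}\circ\dots\circ F_{u^1}(z_0)-F_{\tilde u^j}\circ\dots\circ F_{\tilde u^1}(\tilde z_0).
$$
*Then for every integer $\nu\ge1$ and every $\xi\in\mathbb R^d$,*
$$
\big|\mathbb E\,e^{-\mathrm i\langle\xi,\Delta\rangle}\big|\le C_\nu(1+\|\xi\|)^{-\nu}.
$$

*Proof.* Let $i$ be the letter of $u^j$ at a position where $u^j$ and $\tilde u^j$ differ. The groups are disjoint, so $i$ occurs exactly once in $u^j$ and not at all in $\tilde u^j$. Otherwise it can occur only in blocks with indices $j-J,j-2J,\dots$, at most once in each.

By the chain rule, $\partial_{x_i}\Delta$ has one term for each occurrence of $i$. By (P1), the term from $u^j$ has least singular value at least $(1-\eta)^K\eta\gamma^3/2\ge\eta\gamma^3/4$. An occurrence in block $j-lJ$ is followed by $lJ$ complete blocks, so its term has norm at most $3\eta\gamma^{-1}\lambda^{lJ}$. By (1), $\lambda^J\le\gamma^4/100$. The earlier terms from both words therefore have total norm at most
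$$
\frac{6\eta}\gamma\cdot\frac{\lambda^J}{1-\lambda^J}\le\frac{\eta\gamma^3}8 .
$$
Thus $\partial_{x_i}\Delta$ has least singular value at least $\eta\gamma^3/8$ throughout $\Theta$.

Next, the $\theta$-derivatives of $\Delta$ of each fixed order are bounded uniformly in $j$. To see this, let $z_l=F_{u^l}(z_{l-1})$. For a nonzero multi-index $\alpha$,
$$
\partial_\theta^\alpha z_l=\nabla F_{u^l}(z_{l-1})\,\partial_\theta^\alpha z_{l-1}+R_{l,\alpha}.
$$
Here $R_{l,\alpha}$ is a fixed polynomial in derivatives of $z_{l-1}$ of order less than $|\alpha|$ and in derivatives of $(w,\theta)\mapsto F_{u^l}(w)$. The latter are bounded on $B\times\overline\Theta$. Since $\|\nabla F_{u^l}\|\le\lambda<1$, induction on $|\alpha|$ and a geometric sum give the claim. The second word is treated in the same way.

The lemma is trivial for $\|\xi\|\le1$. Otherwise put $\Psi=\langle\xi/\|\xi\|,\Delta\rangle$. Its derivatives are uniformly bounded, and $\|\nabla_{x_i}\Psi\|\ge\eta\gamma^3/8$. Fix the other inputs and integrate by parts $\nu$ times in $x_i$, using
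$$
e^{-\mathrm i\|\xi\|\Psi}=\frac{\mathrm i}{\|\xi\|}\,\frac{\nabla_{x_i}\Psi}{\|\nabla_{x_i}\Psi\|^2}\cdot\nabla_{x_i}e^{-\mathrm i\|\xi\|\Psi}.
$$
The density of $x_i$ is smooth and compactly supported, so there are no boundary terms. The integral is at most $C_\nu\|\xi\|^{-\nu}$ in absolute value. ∎

**The law of the student.** For an integer $N$, put
$$
\epsilon_N=\kappa^{-KN/d},\qquad r=\lambda^N .
$$
Take $N$ large enough that $\epsilon_N\le\gamma/8$, and fix $w\in B(\gamma/8)$. Let $W_0$ be uniform on the ball of radius $\epsilon_N$ about $w$. Let $W_j=F_{U_j}(W_{j-1})$, where the blocks $U_j\sim\pi_j$ are drawn independently.

For fixed $\theta$, let $f_j$ be the density of $W_j$, defined pointwise by the change of variables formula. It is supported in $B$. Since every $F_u$ is $1$-Lipschitz,
$$
f_N(z)>0\quad\Longrightarrow\quad\|F_u(w)-z\|\le\epsilon_N\ \text{ for some word $u$ of length }KN. \tag{3}
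$$

**Lemma 9 (Smoothing).** *We can write $f_N=\varphi+\psi$ with $\|\varphi\|_{C^k}\le Y$ and $\|\psi\|_2\le Yr^s$, where $Y=Y(\theta)$ satisfies $\mathbb EY^2\le C$.*

*Proof.* Fix a smooth, compactly supported function $\chi$ with $0\le\chi\le1$ and $\chi=1$ on $B$. For a block $u$, let $E=F_u^{-1}$ and define
$$
\mathcal L_uf=\big((\chi f)\circ E\big)\det\nabla E .
$$
Then $f_j=\sum_u\pi_j(u)\mathcal L_uf_{j-1}$. Since $\det\nabla E\le(1-\eta)^{-K}\le2$, we have $\|\mathcal L_uf\|_2^2\le2\|f\|_2^2$.

*A norm adapted to the blocks.* Let $\nabla^sf$ be the tensor of all ordered partial derivatives of order $s$, with the Euclidean norm. The only term of $\nabla^s\mathcal L_uf$ that contains $s$ derivatives of $f$ is
$$
(\chi\circ E)\,(\det\nabla E)\,\big((\nabla^sf)\circ E\big)[\nabla E,\dots,\nabla E].
$$
Its $L^2$ norm is at most $\sqrt2\cdot4^K\|\nabla^sf\|_2$, because $\|\nabla E\|^s\le(1-\eta)^{-K/\eta}\le4^K$.

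The other terms contain lower derivatives of $f$, with coefficients bounded uniformly in $u$ and $\theta$. For $l<s$ and every $\delta>0$, Plancherel's theorem gives $\|\nabla^lf\|_2\le\delta\|\nabla^sf\|_2+C_\delta\|f\|_2$. Hence, for some $C_1\ge1$,
$$
\|\nabla^s\mathcal L_uf\|_2^2\le8\cdot16^K\|\nabla^sf\|_2^2+C_1\|f\|_2^2 .
$$
Equip the Sobolev space $H^s$ with the norm $\|f\|_\circ^2=\|f\|_2^2+C_1^{-1}\|\nabla^sf\|_2^2$. Then $\|\mathcal L_uf\|_\circ^2\le32^K\|f\|_\circ^2$.

For $f\in L^2$, define
$$
\|f\|_*^2=\min_{f=\varphi+\psi}\big(\|\varphi\|_\circ^2+r^{-2s}\|\psi\|_2^2\big).
$$
Minimizing frequency by frequency, with the unitary Fourier transform, gives
$$
\|f\|_*^2=\int\omega(\xi)|\hat f(\xi)|^2\,d\xi,\qquad \frac1{\omega(\xi)}=\frac1{1+C_1^{-1}\|\xi\|^{2s}}+r^{2s}.
$$
So $\|\cdot\|_*$ is a Hilbert norm. Applying $\mathcal L_u$ to both parts of a minimizing decomposition gives
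$$
\|\mathcal L_uf\|_*^2\le32^K\|f\|_*^2 . \tag{4}
$$

*Cross terms.* Let $u\ne\tilde u$ be blocks of $\pi_j$. The product
$$
\widehat{\mathcal L_uf_{j-1}}(\xi)\;\overline{\widehat{\mathcal L_{\tilde u}f_{j-1}}(\xi)}
$$
equals $(2\pi)^{-d}$ times the average of $e^{-\mathrm i\langle\xi,\Delta\rangle}$ over two independent copies of $(W_0,U_1,\dots,U_{j-1})$, with $\Delta$ as in Lemma 8. The law of these copies does not depend on $\theta$. Lemma 8 with $\nu=2s+d+1$ therefore gives
$$
\big|\mathbb E\langle\mathcal L_uf_{j-1},\mathcal L_{\tilde u}f_{j-1}\rangle_*\big|\le C\int\frac{1+\|\xi\|^{2s}}{(1+\|\xi\|)^{2s+d+1}}\,d\xi\le C . \tag{5}
$$
Exchanging $\mathbb E$ with the integral over $\xi$ is allowed because, for fixed $N$, the weight $\omega$ is bounded and the $L^2$ norms are bounded uniformly in $\theta$.

*The recursion.* Expand $\|f_j\|_*^2$ as a sum over pairs of blocks. On the diagonal use (4) and $\sum_u\pi_j(u)^2\le m^{-K}$. Off the diagonal use (5). This gives
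$$
\mathbb E\|f_j\|_*^2\le(32/m)^K\,\mathbb E\|f_{j-1}\|_*^2+C .
$$
By Lemma 7(ii), $\lambda\ge\|\nabla F_u\|\ge(1-\eta)^K$, so $r^{-2s}\le16^{KN}$. Therefore
$$
\|f_0\|_*^2\le r^{-2s}\|f_0\|_2^2\le C\,16^{KN}\epsilon_N^{-d}=C(16\kappa)^{KN}.
$$
Since $m\ge512\kappa>512$, iterating the recursion yields
$$
\mathbb E\|f_N\|_*^2\le C(512\kappa/m)^{KN}+C\le C .
$$
Take the minimizing decomposition of $f_N$. As $s-k>d/2$, the Sobolev embedding gives $\|\varphi\|_{C^k}\le C\|\varphi\|_\circ$. The lemma holds with $Y=C\|f_N\|_*$. ∎

**Lemma 10 (Few Missed Targets).** $\ \mathbb E\,\big|\{z\in B':f_N(z)=0\}\big|\le C\lambda^{N/2}$.

*Proof.* Fix $\theta$, and let $Q$ be the closed cube of side $r$ centered at a point $z\in B'$. Reveal the blocks in the order $U_N,\dots,U_1$ and apply Lemma 7(iii) each time. With probability at least $r^{k/2}$, there is $z_0\in B'\subset B$ with $z=F_{U_N}\circ\dots\circ F_{U_1}(z_0)$. On this event, Lemma 7(ii) gives $\|W_N-z\|\le r\operatorname{diam}B\le r/2$, so $W_N\in Q$. As $|Q|\le1$,
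$$
\frac1{|Q|}\int_Qf_N\ge r^{k/2}. \tag{6}
$$

Let $\Pi$ be the Taylor polynomial of $\varphi$ at $z$ of degree $k-1$. By Lemma 9 and the Cauchy–Schwarz inequality,
$$
\frac1{|Q|}\int_Q|f_N-\Pi|\le\sup_Q|\varphi-\Pi|+r^{-d/2}\|\psi\|_2\le CYr^k=:\delta .
$$
Let $\beta$ be the fraction of $Q$ on which $f_N=0$, and suppose that $\beta>0$. By Markov's inequality, $|f_N-\Pi|>2\delta/\beta$ on at most a fraction $\beta/2$ of $Q$. So $|\Pi|\le2\delta/\beta$ on at least a fraction $\beta/2$ of $Q$. The Remez inequality gives
$$
\sup_Q|\Pi|\le(8d/\beta)^{k-1}\cdot2\delta/\beta .
$$
Combining this with (6),
$$
r^{k/2}\le\delta+\sup_Q|\Pi|\le CYr^k\beta^{-k},
$$
and hence $\beta\le CY^{1/k}r^{1/2}$.

Cover $B'$ by at most $Cr^{-d}$ such cubes, sum over them, and use $\mathbb EY^{1/k}\le C$. ∎

**All initializations and all targets.** Fix $w\in B(\gamma/8)$ and $z\in V$. Say that a sub-pool *succeeds* for $(w,z)$ if $f_N(F_c^{-1}(z))>0$, where $c$ is its closing example. In that case, by (3), some word of length $KN+1$ takes $w$ to within $\epsilon_N$ of $z$.

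The function $f_N$ does not depend on $x_c$. By (P2), the point $F_c^{-1}(z)$ lies in $B'$ and has a density bounded by $C$. By Lemma 10, the sub-pool therefore fails with probability at most $C\lambda^{N/2}$.

Different sub-pools depend on disjoint sets of inputs, so they fail independently. By (1) and the choice of $q$, all of them fail with probability at most
$$
C^q\lambda^{qN/2}\le C^qD^{-3KN}.
$$

Take $\epsilon_N$-nets of $B(\gamma/8)$ and of $V$. They give at most $C\epsilon_N^{-2d}=C\kappa^{2KN}\le CD^{2KN}$ pairs $(w,z)$. The probability that some pair has no successful sub-pool is at most $C^{q+1}D^{-KN}$. This is summable in $N$, since $q$ does not depend on $N$.

We apply the Borel–Cantelli lemma and use once more that each $F_u$ is $1$-Lipschitz. For almost every $\theta\in\Theta$, there is $N_0(\theta)$ such that
$$
\sup_{w\in B(\gamma/8)}\ \sup_{w^*\in V}\ \min_{|u|=KN+1}\|F_u(w)-w^*\|\le3\kappa^{-KN/d}\qquad\text{for all }N\ge N_0(\theta).
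$$

Given $w^0$ and $\epsilon$, first use (P3) to enter $B(\gamma/8)$. The number of steps this takes does not depend on $\epsilon$. Then take the least $N\ge N_0(\theta)$ with $KN\ge d\log(3/\epsilon)/\log\kappa$. The total number of examples is at most $\frac d{\log\kappa}\log\frac1\epsilon$ plus a constant independent of $\epsilon$. ∎

### Proof of Corollary 4

Put $\gamma=1/(16\sqrt d)$. For both losses, whenever $|t|\le\frac18$ and $y\in\mathcal Y\cap[1,2]$,
$$
-3\le\ell'\le-\tfrac14,\qquad \ell''\ge\tfrac15,\qquad \ell'+t\ell''\le-\tfrac14 .
$$
Choose $0<\delta<R$ such that $\eta\delta^2\le(\gamma/d)^{c_0}$ and $\delta\|w^*\|\le\frac1{16}$ for all $w^*\in\mathcal W$. Keep only the examples with $\|x\|<\delta$ and $y\in[1,2]$.

In the variables $\tilde x=x/\delta$ and $\tilde w=\delta w$, the student runs the same algorithm with learning rate $\tilde\eta=\eta\delta^2$, and the accuracy $\epsilon$ becomes $\delta\epsilon$. By the inequalities above, every kept example is $\gamma$-regular at every rescaled target.

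Let $e_1,\dots,e_d$ be the standard basis, and consider the $2d$ open sets
$$
\Big\{\tilde x:\ \|\tilde x\|<1,\ \ \|\tilde x\mp e_j\|<\tfrac1{2\sqrt d}\Big\}.
$$
For every unit vector $v$, one of these sets lies in $\{\langle\tilde x,v\rangle\le-1/(2\sqrt d)\}$. The kept examples in that set have $\langle g_i,v\rangle\ge1/(8\sqrt d)=2\gamma$.

By the strong law of large numbers, there is a deterministic $a>0$ such that, almost surely, each of the $2d$ sets contains at least $an$ kept examples for all large $n$. The depth is then at least $D=\lceil an\rceil$ at every rescaled target.

For each $n$, condition on which examples are kept and on their labels. The kept inputs then have a joint density, so they almost surely avoid the null set of Theorem 3. The theorem applies with $\kappa=\tilde\eta^3D/\log D$, and $\log\kappa\ge\log n-\log\log n-C_0$ for a constant $C_0$. ∎
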